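# The exact statistical cost of limiting matrix-vector products, in an inverse Wishart model with the Ornstein-Uhlenbeck spectrum and measurement error

Claude

*Autonomous unpublished manuscript*

**Abstract:** Fast likelihood methods for Gaussian processes access the covariance matrix only through matrix-vector products. We determine exactly how much accuracy is lost when only $q$ products are allowed, whether they are spent on linear solves, randomized traces or preconditioning. In our model the $n$ observations carry white noise of known variance. The covariance matrix of the signal is a factor $b$ times an inverse Wishart matrix of known scale, which has the spectral asymptotics of the Ornstein-Uhlenbeck process under infill sampling. Let $M\asymp n^{1/2}$ be the effective number of degrees of freedom, and suppose that $q^2/M\to T\in(0,\infty)$. We prove that the best local asymptotic efficiency for $b$, over all adaptive randomized methods, is
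$$\frac{\sinh^2 2T-4T^2}{\sinh 2T\cosh 2T-2T}.$$
When $b$ is known, the smallest squared prediction error is asymptotically $\coth T$ times that of exact kriging. Both limits are attained, in exact arithmetic, by explicit procedures based on $q$ Lanczos steps started at the data.

**Key words and phrases:** asymptotic efficiency, Gaussian process, infill asymptotics, inverse Wishart distribution, kriging, Lanczos method, measurement error, query complexity, randomized trace.

## 1. Introduction

Consider a Gaussian signal observed with measurement error at $n$ sites,
$$y=z+e,\qquad z\sim N(0,bK),\qquad e\sim N(0,I),\tag{1.1}$$
where $z$ and $e$ are independent and $b>0$. With $A(b)=bK(I+bK)^{-1}$, the best predictor of $z$ is $A(b)y$, and the likelihood equation is
$$y'A(b)[I-A(b)]y=\operatorname{tr}A(b).\tag{1.2}$$

For large $n$, the trace is usually replaced by an average of $n_{\rm R}$ random quadratic forms, and $A(b)$ is applied by an iterative solver (Gibbs and MacKay (1997), Gardner et al. (2018)). Girard (n.d.) found the exact cost of the first approximation. In the Ornstein-Uhlenbeck model of Chen, Simpson and Ying (2000), it multiplies the asymptotic variance by $1+1/n_{\rm R}$. His analysis takes the solves to be exact, and his discussion leaves open the statistical effect of truncating the computations.

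We ask for the corresponding factor when every access to $K$ is counted. A *$q$-product method* sees $y$, chooses vectors $v_1,\dots,v_q$ one after another, and receives $Kv_1,\dots,Kv_q$. Each choice, and the final output, may be any measurable function of $y$, the earlier products and independent random numbers.

The question makes sense only if $K$ is not known in advance. We take
$$K=\gamma\,(GG')^{-1},\tag{1.3}$$
where $G$ is an $n\times n$ matrix of independent $N(0,1)$ variables and $\gamma>0$ is fixed and known. Model (1.1) holds conditionally on $K$. Section 2 shows that, for exact inference, this model has the same limiting constants as the Ornstein-Uhlenbeck model. Its eigenvectors are uniformly distributed, so a method has no spatial structure to exploit. Our results give the exact factor for the best $q$-product method, both for estimating $b$ and for predicting $z$.

Earlier statistical work concerns particular algorithms. Stein, Chen and Anitescu (2013) bound the loss due to randomized traces in general models, with exact solves. Potapczynski et al. (2021) show that truncated conjugate gradients bias the likelihood. Wenger et al. (2022) give error bounds under preconditioning, and Stankewitz and Szabó (2024) give iteration counts that preserve posterior contraction rates. The order $n^{1/4}$ of the critical number of products is the one suggested by the superlinear convergence theory of conjugate gradients (Axelsson and Lindskog (1986), Beckermann and Kuijlaars (2001)).

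Lower bounds for arbitrary adaptive algorithms are given by Braverman et al. (2020), Chewi et al. (2023) and Dereziński, Epperly and Meyer (2026). They concern linear systems and sampling, and they determine the number of products at best up to a constant factor. In our problem a constant factor separates efficiency near 0 from efficiency near 1. The closest exact results are those of Celentano, Montanari and Wu (2020), for first order methods with a fixed number of iterations on matrices with independent entries. We know of no earlier exact efficiency bound for unrestricted methods with a growing number of products.

Two ingredients of the proof are borrowed. Braverman et al. (2020) used the stability of the Wishart law under adaptive queries, and we use its inverse Wishart analog, which rests on classical distribution theory (Dawid (1981)). Viewing products as observations of a random matrix is the approach of probabilistic linear solvers (Hennig (2015)). The new step is to show that every method traces a curve on a sphere, and that its information is the value of a variational problem along that curve. An explicit Lyapunov function then identifies the best curve.

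Section 2 gives the benchmark for exact inference. The results are stated in Section 3 and proved in Section 4. Section 5 discusses their scope.

## 2. Asymptotic background for exact inference

Put
$$M(b)=(b\gamma n)^{1/2}.$$
When $K$ is known, the mean squared error of $A(b)y$ is $\operatorname{tr}A(b)$, and the Fisher information for $\log b$ is $\frac12\operatorname{tr}A^2(b)$.

**Proposition 2.1.** *Under (1.3), for each $b>0$, $\operatorname{tr}A(b)/M(b)\to1$ and $\operatorname{tr}A^2(b)/M(b)\to1/2$ in probability.*

*Proof.* We have $A=b\gamma(GG'+b\gamma I)^{-1}$. Gaussian integration by parts in $E\operatorname{tr}(G'AG)$ gives
$$b\gamma(n-E\operatorname{tr}A)=E\{(\operatorname{tr}A)^2-\operatorname{tr}A+\operatorname{tr}A^2\}.$$
Hence $E(\operatorname{tr}A)^2=M^2+O(M)$. The Gaussian Poincaré inequality gives $\operatorname{var}(\operatorname{tr}A)\le4E\operatorname{tr}A^3/(b\gamma)=O(M)$, which proves the first limit. Since $\operatorname{tr}A(b)$ is concave in $b$, this limit may be differentiated. The identity $b\,\partial_b\operatorname{tr}A=\operatorname{tr}A-\operatorname{tr}A^2$ gives the second. ∎

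The benchmark variance for $n^{1/4}(\hat b-b_0)$ is therefore
$$\sigma_0^2=4\gamma^{-1/2}b_0^{3/2}.\tag{2.1}$$

Now consider the correlation function $\exp(-\theta_0|s-t|)$ on a regular grid of $[0,1]$. Its matrix has eigenvalues $\lambda_k\sim2\theta_0n/(\pi k)^2$ for $1\ll k\ll n$, and the two limits above hold with $\gamma=\theta_0/2$. Then (2.1) becomes $4\sqrt2\,\theta_0^{-1/2}b_0^{3/2}$, the maximum likelihood variance found by Chen, Simpson and Ying (2000).

## 3. Results

Let $U_j=\operatorname{span}(Kv_1,\dots,Kv_j)$, and let $P_j$ be the orthogonal projector onto $U_j^\perp$. As $K$ is positive definite, $\mathbb R^n$ is the direct sum of $\operatorname{span}(v_1,\dots,v_{j-1})$ and $U_{j-1}^\perp$. Products with the first summand are already known. We may therefore assume that **$v_j$ is a unit vector in $U_{j-1}^\perp$**, replacing any redundant query by a new one. Put
$$J_j=\sum_{i\le j}\frac{v_iv_i'}{v_i'Kv_i},\qquad \Omega_j(b,\tau)=I+\frac{J_j+\tau P_j}{b}.$$
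Let $\mathcal F_j$ denote everything the method has seen after $j$ products. The index is omitted when $j=q$.

The *Lanczos scheme* takes $v_j$ proportional to $P_{j-1}y$. This is equivalent to computing $Ky,\dots,K^qy$.

We begin with an exact formula. It reduces the likelihood of any method to an integral over one scalar.

**Lemma 3.1.** *For $j<n$, let $\tau_j=\chi^2_{n+j+1}/(\gamma+|P_jz|^2/b)$, where the chi-squared variable is independent of everything else. For every method, the joint density of $(\mathcal F_j,z,\log\tau_j)$ is, up to a factor depending only on $\mathcal F_j$,*
$$b^{-n/2}\tau^{(n+j+1)/2}\exp\Big\{-\frac{|y-z|^2}2-\frac{z'(J_j+\tau P_j)z}{2b}-\frac{\gamma\tau}2\Big\}.\tag{3.1}$$
*In particular, given $(\mathcal F_j,\tau_j)$, the law of $z$ is $N(\Omega_j^{-1}y,\Omega_j^{-1})$.*

Integrating out $z$ gives, up to an additive function of $\mathcal F$, the log density
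$$\Lambda(b,\tau)=\tfrac12\big\{y'\Omega^{-1}y-\log\det\Omega-n\log b+(n+q+1)\log\tau-\gamma\tau\big\}.\tag{3.2}$$
Evaluating $\Lambda$ requires no further product. We also use the statistic
$$\tilde\tau=q^2/\gamma-\operatorname{tr}J.$$
The procedures below are defined arbitrarily if $\tilde\tau\le0$.

From now on, $b_0>0$ is fixed and
$$q^2/M(b_0)\to T\in(0,\infty).\tag{3.3}$$
All probabilities include the randomness of $K$.

### 3.1. Case $b$ known: prediction

**Theorem 3.1.** *Assume (1.1), (1.3) and (3.3), with $b=b_0$. Every $q$-product predictor $\hat z$ satisfies*
$$|\hat z-z|^2/M(b_0)\ge\coth T-o_p(1).$$
*For the Lanczos scheme with $\hat z=\Omega(b_0,\tilde\tau)^{-1}y$, this ratio converges in probability to $\coth T$.*

### 3.2. Case $b$ unknown: estimation

Define
$$\mathcal E(T)=\frac{\sinh^22T-4T^2}{\sinh2T\cosh2T-2T}=4\min_{\beta\in\mathbb R}\int_0^T(e^{-2x}-\beta\sinh2x)^2dx.\tag{3.4}$$
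The two expressions agree by direct integration. The function $\mathcal E$ increases from 0 to 1.

**Theorem 3.2.** *Assume (1.1), (1.3) and (3.3). For every sequence of $q$-product estimators $\hat b$ and every $x>0$,*
$$\lim_{C\to\infty}\liminf_{n\to\infty}\sup_{|b-b_0|\le Cn^{-1/4}}P_b\big(n^{1/4}|\hat b-b|>x\big)\ge P\big(|N(0,\sigma_0^2/\mathcal E(T))|>x\big).$$

The bound is attained without knowledge of $b_0$. Let $\tilde b$ be the unique solution of
$$M(b)\tanh\{q^2/M(b)\}=\gamma\tilde\tau.$$
Let $(\hat b_{\rm L},\hat\tau)$ maximize $\Lambda$ over the set where $|\log(b/\tilde b)|$ and $|\log(\tau/\tilde\tau)|$ are at most $1/\log n$.

**Theorem 3.3.** *Assume (1.1), (1.3) and (3.3), and use the Lanczos scheme. Along any sequence of true values $b_n\to b_0$,*
$$n^{1/4}(\hat b_{\rm L}-b_n)\to_{\mathcal D}N\big(0,\sigma_0^2/\mathcal E(T)\big).$$

**Remark 3.1.** No method using $O(n^{1/4})$ products is fully efficient. The loss falls quickly, however, since $1-\mathcal E(T)\sim16T^2e^{-4T}$ as $T\to\infty$.

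| $T$ | 0.5 | 1 | 1.5 | 2 |
|---|---|---|---|---|
| Estimation efficiency $\mathcal E(T)$ | 0.47 | 0.79 | 0.93 | 0.98 |
| Prediction error ratio $\coth T$ | 2.16 | 1.31 | 1.10 | 1.04 |

**Remark 3.2.** A supremum is at least an average. Both lower bounds therefore hold for the worst deterministic $K$ in any class to which (1.3) gives probability tending to one. By Proposition 2.1, one such class consists of the matrices whose $\operatorname{tr}A(b_0)$ and $\operatorname{tr}A^2(b_0)$ match those of the Ornstein-Uhlenbeck matrix within a relative tolerance that tends to zero slowly enough.

## 4. Proofs

Except in the proof of Lemma 3.1, we multiply $K$ and $\gamma$ by the true value $b_n\to b_0$. The true parameter is then $b=1$, and
$$M=(\gamma n)^{1/2}\asymp q^2,\qquad n\asymp q^4.$$
We write $x\prec a$, or $x=O_\prec(a)$, if for every $\epsilon>0$ we have $|x|\le n^\epsilon a$ with probability tending to one, simultaneously for all indices involved. Such statements come from Gaussian or exponential tails and a union bound over $O(q^2)$ indices.

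### 4.1. Proofs of preliminary results

*Proof of Lemma 3.1.* With $\Gamma=\gamma I+zz'/b$, the density of $(y,z,K)$ is proportional to
$$b^{-n/2}e^{-|y-z|^2/2}(\det K)^{-(n+1)}\exp(-\tfrac12\operatorname{tr}\Gamma K^{-1}).\tag{4.1}$$
Fix $y$, $z$ and the random numbers of the method. Given the past, $v_j$ is fixed and $Kv_j$ is linear in $K$. By induction, the conditional law of $K$ after $j$ products is the restriction of (4.1) to the affine space of symmetric matrices that reproduce these products. The density of $(\mathcal F_j,z)$ is the integral of (4.1) over that space, times a factor free of $b$ and $z$.

Let the columns of $Q$ be an orthonormal basis of $U_j^\perp$. In the basis $(v_1,\dots,v_j,Q)$, the quadratic form $K$ is block diagonal, with blocks $v_i'Kv_i$ and $S=Q'KQ$. Thus $S$ parametrizes the affine space, $\det K$ is proportional to $\det S$, and
$$K^{-1}=J_j+QS^{-1}Q'.$$
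The conditional density of $S$ is consequently proportional to
$$(\det S)^{-(n+1)}\exp(-\tfrac12\operatorname{tr}Q'\Gamma QS^{-1}).\tag{4.2}$$
This is an inverse Wishart kernel in dimension $n-j$. Its integral is a constant times $\det(Q'\Gamma Q)^{-(n+j+1)/2}$. With
$$\zeta_j=z'J_jz,\qquad\rho_j=|P_jz|^2,$$
the density of $(\mathcal F_j,z)$ is therefore proportional to
$$b^{-n/2}e^{-|y-z|^2/2}e^{-\zeta_j/(2b)}(\gamma+\rho_j/b)^{-(n+j+1)/2}.\tag{4.3}$$
Multiplying by the conditional density of $\log\tau_j$ gives (3.1). ∎

Next we find the law of a single product. Let $m_j=\gamma^{-1/2}P_jz$, and define $c_j$ and $s_j>0$ by
$$c_j^2+s_j^2=1,\qquad c_j/s_j=v_j'm_{j-1}=\gamma^{-1/2}v_j'z.$$
Let $g_j$ be the unit vector along $P_{j-1}Kv_j$. The $g_j$ form an orthonormal basis of $U_q$, and $v_i'g_l=0$ for $l<i$.

**Lemma 4.1.** *Given $(\mathcal F_{j-1},z)$,*
$$\frac1{v_j'Kv_j}=\frac{D_js_j^2}\gamma,\qquad g_j\propto(D_j^*)^{1/2}(s_jv_j+c_jm_{j-1})+\xi_j.$$
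*Here $D_j\sim\chi^2_{2j}$, $D_j^*\sim\chi^2_{2j+1}$ and $\xi_j$ are independent, and $\xi_j$ is centered Gaussian with covariance*
$$P_{j-1}+m_{j-1}m_{j-1}'-(s_jv_j+c_jm_{j-1})(s_jv_j+c_jm_{j-1})'.$$

*Proof.* Use (4.2) after $j-1$ products, with $v_j$ as the first basis vector. Write $\Gamma_{ab}$ for the blocks of $Q'\Gamma Q$. Parametrize $S$ by $k=S_{11}$, $x=S_{21}/k$ and the Schur complement of $k$. The Jacobian is $k^{n-j}$. Integrating out the Schur complement leaves a density proportional to
$$k^{-j-1}e^{-\Gamma_{11}/(2k)}\big\{1+\Gamma_{11}(x-x_0)'\Gamma_{22\cdot1}^{-1}(x-x_0)\big\}^{-(n+j+1)/2},$$
where $x_0=\Gamma_{21}/\Gamma_{11}$ and $\Gamma_{22\cdot1}=\Gamma_{22}-\Gamma_{21}\Gamma_{12}/\Gamma_{11}$. Thus $\Gamma_{11}/k\sim\chi^2_{2j}$ and, independently,
$$x=x_0+N(0,\Gamma_{22\cdot1})/(\Gamma_{11}\chi^2_{2j+1})^{1/2}.$$
Substitute $P_{j-1}\Gamma P_{j-1}=\gamma(P_{j-1}+m_{j-1}m_{j-1}')$ and $\Gamma_{11}=\gamma/s_j^2$. ∎

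Introduce a clock and a state by
$$\Delta_j=D_j/M,\qquad t_j=\sum_{i\le j}\Delta_i,\qquad \mu_j=\frac{e-J_jz}{\sqrt n},\qquad r_j=\frac{\zeta_j}M.$$
Then $\Delta_j\prec1/q$ and $t_j-j^2/M\prec1/q$. In $\mathbb R^{n+1}$, put
$$\nu_j=(\mu_j,r_j),\qquad d_j=(-s_jv_j,c_j),\qquad o=(0,1).$$
Note that $|d_j|=1$. Lemma 4.1 gives the exact relations
$$\nu_j-\nu_{j-1}=\Delta_jc_jd_j,\qquad \gamma\operatorname{tr}J_j+\zeta_j=Mt_j.\tag{4.4}$$

**Lemma 4.2.** *For every method:*

*(a) $\gamma\tau_j/M-r_j\prec1/q$, and hence $\tilde\tau-\tau_q\prec q$;*

*(b) $\rho_j\prec n/j$ for $j\ge\sqrt q-1$;*

*(c) $(\gamma\tau_j/M)\,v_i'm_j-v_i'\mu_j\prec1/q$ for $i\le j+1$, and $|(I-P_j)\mu_j|\prec1/q$.*

*Proof.* Let $Z_j=(n+j+1)\gamma/(\gamma+\rho_j)$. By (4.3), the likelihood ratio of $b$ against 1, based on $(\mathcal F_j,z)$, is
$$b^{(j+1)/2}e^{(1-1/b)\zeta_j/2}\Big(1+\frac{(b-1)Z_j}{n+j+1}\Big)^{-(n+j+1)/2}.$$
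Its expectation is one. Since $\log(1+x)\le x$,
$$E\exp\big\{\tfrac12(1-1/b)\zeta_j-\tfrac12(b-1)Z_j\big\}\le b^{-(j+1)/2}.$$
Take $b=1\pm1/q$ and use $\zeta_j\prec q^2$. Markov's inequality gives $Z_j-\zeta_j\prec q$. As $\gamma\tau_j=Z_j\{1+O_\prec(n^{-1/2})\}$, the first part of (a) follows. The second part then follows from (4.4).

Taking $b=2$ gives $P(Z_j\le j/2)\le e^{j/4}2^{-j/2}$, which proves (b).

For (c), Lemma 3.1 shows that, given $(\mathcal F_j,\tau_j)$,
$$(\gamma\tau_j/M)\,m_j-\mu_j=(\Omega_jz-y)/\sqrt n\sim N(0,\Omega_j/n).$$
The vectors $v_i$, $i\le j+1$, and the projector $P_j$ are fixed under this conditioning. Both $\|\Omega_j\|$ and $\operatorname{tr}\{(I-P_j)\Omega_j\}$ are $O_\prec(q^2)$, and $(I-P_j)m_j=0$. ∎

### 4.2. The curve traced by a method, and proof of Theorem 3.1

Call a Lipschitz curve $\nu(t)$ on the unit sphere of $\mathbb R^{n+1}$ *admissible* if $\nu(0)\perp o$ and
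$$\dot\nu=c\,d,\qquad |d|=1,\qquad d\perp\nu,\qquad c=\langle d,o\rangle,$$
for some measurable $d(t)$. Put $r=\langle\nu,o\rangle$ and $L=\operatorname{artanh}r$. Let $\omega$ be the length of the component of $d$ orthogonal to both $\nu$ and $o$. Since $|o-r\nu|^2=1-r^2$,
$$\dot r=c^2=(1-r^2)(1-\omega^2),\qquad\dot L=1-\omega^2.\tag{4.5}$$
In particular, $r(t)\le\tanh t$. Call the curve *straight* if $\omega\equiv0$. In that case $\dot\nu=o-r\nu$, the curve stays in a plane, and $r(t)=\tanh t$.

**Lemma 4.3.** *For every method there is a random admissible curve such that*
$$|\nu(t)-\nu_{j-1}|+|d(t)-d_j|\prec q^{-1/4}\qquad(t_{j-1}<t\le t_j,\ \sqrt q<j\le q).$$
*For the Lanczos scheme, it can be taken straight.*

*Proof.* Since $s_jv_j'm_{j-1}=c_j$, Lemma 4.2(a,c) gives
$$\langle d_j,\nu_{j-1}\rangle=c_jr_{j-1}-s_jv_j'\mu_{j-1}\prec1/q.$$
Also $|\nu_0|=|e|/\sqrt n=1+O_\prec(n^{-1/2})$. Start at $\nu_0/|\nu_0|$. On $(t_{j-1},t_j]$, let $d(t)$ be the normalized projection of $d_j$ onto $\nu(t)^\perp$. As long as $\nu(t)$ is near $\nu_{j-1}$,
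$$|d(t)-d_j|\le C|\nu(t)-\nu_{j-1}|+O_\prec(1/q).$$
Comparison with (4.4) and Gronwall's inequality prove the first assertion, with the better error $1/q$.

For the Lanczos scheme, $y-J_{j-1}z$ lies in $\operatorname{span}(y)+U_{j-1}$. Its image under $P_{j-1}$ is thus a multiple of $v_j$. By Lemma 4.2(b,c), $\mu_{j-1}$ is within $O_\prec(q^{-1/4})$ of a multiple of $v_j$ when $j>\sqrt q$.

So $\nu(t)$ and $d(t)$ are within that distance of the plane spanned by $(v_j,0)$ and $o$. As $r$ stays away from 1, it follows that $\omega\prec q^{-1/4}$ and $\dot\nu=o-r\nu+O_\prec(q^{-1/4})$. The steps $j\le\sqrt q$ last a time $O_\prec(1/q)$. Gronwall's inequality now compares $\nu$ with the straight curve from the same starting point, whose $d(t)$ we choose with the matching sign. ∎

We record one consequence. Write $\tau=\tau_q$, $\Omega=\Omega(1,\tau)$ and $\bar z=\Omega^{-1}y$. Suppose that $r_q$ is bounded away from zero in probability. Then
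$$(z-\bar z)'J(z-\bar z)\prec q,\qquad P\bar z=\frac{\sqrt n}\tau\{\mu_q+o_p(1)\},\tag{4.6}$$
where the last error is in Euclidean norm. The first bound holds because $\operatorname{tr}J\Omega^{-1}\le q$. For the second, apply $P$ to $\Omega\bar z=y$ to obtain
$$(1+\tau)P\bar z=\sqrt n\,P\mu_q+Pz+PJ(z-\bar z).$$
The last two terms have squared norm $O_\prec(q^3)=o_p(n)$, and Lemma 4.2(c) applies to the first.

*Proof of Theorem 3.1.* We have $\Omega\succeq I$. Moreover, $\Omega=(1+\tau)I$ on the orthogonal complement of $\operatorname{span}(v_1,\dots,v_q)+U_q$, which has dimension at least $n-2q$.

By Anderson's inequality, shifting a centered Gaussian vector cannot increase its probability of lying in a centered ball. Hence, given $(\mathcal F,\tau)$, the error $|\hat z-z|^2$ is stochastically at least $\chi^2_{n-2q}/(1+\tau)$. Now
$$\frac n{1+\tau}=\frac M{r_q+o_p(1)},$$
and $r_q\le\tanh T+o_p(1)$ by Lemma 4.3 and (4.5). This proves the lower bound.

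For the Lanczos scheme, $r_q\to\tanh T$. The error $|\bar z-z|^2$ is stochastically at most $\chi^2_n/(1+\tau)+\chi^2_{2q}$, which is $M\{\coth T+o_p(1)\}$. Finally,
$$\hat z-\bar z=(\tau-\tilde\tau)\,\Omega(1,\tilde\tau)^{-1}P\bar z.$$
Since $\Omega(1,\tilde\tau)\succeq I+\tilde\tau P$, its squared norm is at most $(\tau-\tilde\tau)^2|P\bar z|^2/\tilde\tau$. This is $o_p(M)$ by (4.6) and Lemma 4.2(a). ∎

### 4.3. A variational lemma

The prediction error depends only on the final height $r(T)$, whereas the information about $b$ involves the whole curve. The next lemma is deterministic.

Let $\nu$ be admissible on $[0,T]$, and let $t_*\in(0,T)$ satisfy $r(t_*)>0$. For a square integrable function $f$, let $X(t)\perp o$ solve
$$\dot X=f\,(d-c\nu/r)\qquad\text{on }[t_*,T].\tag{4.7}$$
With $\alpha=\langle d,X\rangle$ and $u=\langle\nu,X\rangle$, define the cost
$$\mathcal C=\int_{t_*}^T\{f^2+(c+\alpha)^2\}\,dt+\Big[r\{|X|^2-(u+r/2)^2\}\Big]_{t=T}.\tag{4.8}$$

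**Lemma 4.4.** *As $t_*\to0$, uniformly over the curves and locally uniformly in $T$:*

*(i) There is an $f$ for which the solution with $X(t_*)=0$ has $\mathcal C\le\mathcal E(T)/4+O(t_*)$. It is bounded by a constant depending only on $T$ and a lower bound for $r(t_*)$.*

*(ii) If the curve is straight, then $\mathcal C\ge\mathcal E(T)/4-O(t_*)$ for every $f$ and every $X(t_*)$.*

*Proof. Step 1: completing the square.* Put $p=ru$, $R=|X|^2-u^2$ and $\pi=f-cu$. From (4.7), $\dot u=c\alpha-cf/r$, and so
$$\dot r=c^2,\qquad\dot p=c(r\alpha-\pi),\qquad\dot R=2\alpha\pi.\tag{4.9}$$
Define
$$\eta=\alpha+\pi+\frac{c(1+p)}{1+r},\qquad V=R+\frac{p^2}r-\frac{(1+p)^2}{1+r}-r+\frac54.$$
Differentiation with (4.9) gives
$$f^2+(c+\alpha)^2+\dot V=\eta^2.\tag{4.10}$$

*Step 2: the part of $X$ outside the plane of $\nu$ and $o$.* Let $Y$ be the length of the component of $X$ orthogonal to $\nu$ and $o$. Let $a$ be the inner product of this component with $d$. Then
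$$Y^2=R-\frac{p^2}{1-r^2},\qquad a=\alpha+\frac{cp}{1-r^2},\qquad |a|\le\omega Y.$$
Put also
$$B=\frac p{1-r^2}-\frac r{2(1+r)}-\frac L2.$$
In these variables, (4.9) becomes
$$\frac{d}{dt}Y^2=2a\Big(\eta-a-\frac c{1+r}\Big),\qquad\dot B=\frac{ca}{1-r}-\frac{c\eta}{1-r^2}.\tag{4.11}$$

*Step 3: the Lyapunov function.* Let $\ell=L+T-t$. This is the final value that $L$ would reach if the curve were straight from time $t$ on. By (4.5), $\dot\ell=-\omega^2$. Define
$$F_1(x)=\int_0^xe^{-2s}\sinh2s\,ds,\qquad F_2(x)=\int_0^x\sinh^22s\,ds,\qquad F_3(x)=\int_0^x\cosh^2s\,ds,$$
$$\lambda=\frac1{\cosh2\ell-r\sinh2\ell},\qquad\kappa=(1+r)e^{-2\ell}\lambda,$$
and
$$W=\frac{e^{-4\ell}}4+\kappa Y^2+\frac{\{B+F_1(\ell)\}^2}{F_2(\ell)+F_3(L)}.$$

At $t=T$ we have $\ell=L$ and $\kappa=1-r$. Also
$$F_1(L)=\frac L2-\frac r{2(1+r)^2},\qquad F_2(L)+F_3(L)=\frac r{(1-r^2)^2}.$$
Therefore
$$W(T)=\frac{(1-r)^2}{4(1+r)^2}+(1-r)Y^2+\frac1r\Big(p+\frac{r^2}2-\frac r{1+r}\Big)^2=V-\Big(rR-rp-\frac{r^3}4\Big).$$
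The last bracket is the terminal term of (4.8). Together with (4.10), this yields
$$\mathcal C=V(t_*)-W(t_*)+\int_{t_*}^T(\eta^2-\dot W)\,dt.\tag{4.12}$$

*Step 4: its derivative.* Put
$$\beta=\frac{B+F_1(\ell)}{F_2(\ell)+F_3(L)},\qquad\psi=e^{-2\ell}-\beta\sinh2\ell.$$
Direct calculation gives
$$\partial_r\kappa=\lambda^2,\qquad\partial_\ell\kappa=-2(1-r^2)\lambda^2,$$
$$2\kappa-\kappa^2=(1-r^2)\lambda^2,\qquad1+r-\kappa=(1-r^2)\lambda\sinh2\ell.\tag{4.13}$$
Using (4.11) and $\frac d{dt}F_3(L)=c^2/(1-r^2)^2$, we obtain
$$\begin{aligned}\dot W-\eta^2={}&\omega^2\psi^2+\lambda^2\{c^2+2(1-r^2)\omega^2\}Y^2-\Big(\eta+\frac{\beta c}{1-r^2}\Big)^2\\&+2\kappa a\Big(\eta-a-\frac c{1+r}\Big)+\frac{2\beta ca}{1-r}.\end{aligned}$$
Complete the square in $\eta$ and use (4.13):
$$\begin{aligned}\dot W-\eta^2={}&-\Big(\eta+\frac{\beta c}{1-r^2}-\kappa a\Big)^2+\big(\omega^2\psi^2-2\lambda ca\psi+\lambda^2c^2Y^2\big)\\&+(1-r^2)\lambda^2\big(2\omega^2Y^2-a^2\big).\end{aligned}\tag{4.14}$$
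The second and third terms are nonnegative because $|a|\le\omega Y$.

*Step 5: conclusion.* For (i), choose $f$ so that the first square in (4.14) vanishes. This makes $f$ an affine function of $X$ with bounded coefficients, so (4.7) has a bounded solution starting from $X(t_*)=0$. Then (4.12) and (3.4) give
$$\mathcal C\le V(t_*)-W(t_*)=\frac{1-e^{-4T}}4-\frac{F_1(T)^2}{F_2(T)}+O(t_*)=\frac{\mathcal E(T)}4+O(t_*).$$

For (ii), the component of $X$ orthogonal to the plane of the curve is constant and only increases $\mathcal C$. We may thus assume $Y=a=\omega=0$. Then (4.12) and (4.14) give $\mathcal C\ge V(t_*)-W(t_*)$. The right side is $p^2/r$ plus a quadratic polynomial in $p$ with bounded coefficients, whose value at $p=0$ is $\mathcal E(T)/4+O(t_*)$. Since $r\le t_*$, its minimum over $p$ is at least $\mathcal E(T)/4-O(t_*)$. ∎

### 4.4. The curvature of the likelihood

Fix a small $\delta>0$. Consider a method whose first $j_*\sim\delta q$ steps follow the Lanczos scheme, and put $t_*=t_{j_*}$. By Lemma 4.3,
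$$r_j\ge\tanh(\delta^2T)-o_p(1)\qquad(j\ge j_*).$$

Write $\tau=\tau_q$ again, and use the coordinates
$$\Lambda^*(\varepsilon,\phi)=\Lambda(e^\varepsilon,\tau e^{\varepsilon-\phi}).$$
Let $H(\varepsilon,\phi)$ be the quadratic form of the Hessian of $-\Lambda^*/M$ at the origin. Its profile value is
$$\mathcal I=\min_\phi H(1,\phi).$$

**Lemma 4.5.** *The second and third derivatives of $\Lambda^*$ are $O_p(M)$, uniformly on the unit disk, and $H(0,1)\ge r_q-o_p(1)$. Moreover,*
$$\mathcal I\le\mathcal E(T)/4+O(\delta^2)+o_p(1).$$
*For the Lanczos scheme, $\mathcal I\to\mathcal E(T)/4$ in probability.*

*Proof. Step 1: derivative bounds.* In the new coordinates, $\Omega=I+N_1+N_2$ with $N_1=e^{-\varepsilon}J$ and $N_2=e^{-\phi}\tau P$. Each matrix $N_i^{1/2}\Omega^{-1}N_k^{1/2}$ has norm at most one. Off an invariant subspace of dimension at most $2q$, $\Omega$ is the scalar $1+e^{-\phi}\tau$. Hence (3.2) gives
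$$-2\Lambda^*=-y'\Omega^{-1}y+n\log(1+e^\phi/\tau)+\gamma\tau e^{\varepsilon-\phi}+\text{remainder},\tag{4.15}$$
where the remainder has derivatives of orders one to three bounded by $Cq$.

The derivatives of these orders of $y'\Omega^{-1}y$ are bounded by a constant times
$$y'\Omega^{-1}(N_1+N_2)\Omega^{-1}y.$$
This quantity is the sum of the two first derivatives, so its logarithm has bounded gradient. It is $O_p(M)$ at the origin by (4.6), and therefore on the whole disk. The other two terms of (4.15) have derivatives $O_p(M)$ by Lemma 4.2(a).

*Step 2: the Hessian as a minimum.* At the origin, the second derivative of $-\frac12y'\Omega^{-1}y$ in the direction $(\varepsilon,\phi)$ is
$$\tfrac12\varepsilon^2\bar z'J\bar z+\tfrac12\phi^2\tau|P\bar z|^2+\min_w\big\{w'\Omega w-2w'(\varepsilon J+\phi\tau P)\bar z\big\}.$$
For bounded $(\varepsilon,\phi)$, the minimizer satisfies $w'\Omega w=O_p(M)$. All errors below are uniform over such $w$. Write
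$$w=\sum_{l\le q}D_l^{1/2}f_lg_l+\gamma^{1/2}X_q,\qquad X_q\in U_q^\perp.$$
We now use (4.6) and Lemma 4.1, together with
$$\gamma\tau/M=r_q+o_p(1),\qquad n/(\tau M)=1/r_q+o_p(1),\qquad|\mu_q|^2=1-r_q^2+o_p(1).$$
They show that
$$\begin{aligned}H(\varepsilon,\phi)=\min_w\Big[&\sum_i\Delta_i\big\{f_i^2+(\varepsilon c_i-\gamma^{-1/2}s_iv_i'w)^2\big\}+r_q|X_q|^2\\&-2\phi\,\mu_q'X_q+\frac{\phi^2}{r_q}-\varepsilon\phi\,r_q+o_p(1)\Big].\end{aligned}\tag{4.16}$$
Dropping the sum gives $H(0,1)\ge(1-|\mu_q|^2)/r_q-o_p(1)=r_q-o_p(1)$. For $\varepsilon=1$, minimizing over $\phi$ replaces the three terms containing $\phi$ by $-r_q(\mu_q'X_q+r_q/2)^2$. This produces the terminal term of (4.8).

*Step 3: identification of the sum.* Let $l>j_*$. The definition of $\tau_{l-1}$ gives $|m_{l-1}|^2\prec n/(\gamma\tau_{l-1})\prec q^2$. The covariance of $\xi_l$ differs from $P_{l-1}$ by a matrix of rank at most two and norm $O_\prec(q^2)$. Consequently, the vector proportional to $g_l$ in Lemma 4.1 has length $\sqrt n\{1+O_\prec(q^{-1/2})\}$.

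For $i\le l$, Lemma 4.2 gives $v_i'm_{l-1}=v_i'\mu_{l-1}/r_{l-1}+O_\prec(1/q)$. The conditional variance of $v_i'\xi_l$ is at most $1+(v_i'm_{l-1})^2$, so $v_i'\xi_l\prec1$. Also $D_l^*/D_l=1+O_\prec(q^{-1/2})$. Thus
$$\sqrt n\,v_i'g_l=D_l^{1/2}\Big\{v_i'\Big(s_lv_l+\frac{c_l\mu_{l-1}}{r_{l-1}}\Big)+O_\prec(q^{-1/2})\Big\}\qquad(i\le l,\ l>j_*).\tag{4.17}$$

Identify $\mathbb R^n$ with $o^\perp$. Define $X_l$ backwards, for $l\ge j_*$, by
$$X_l-X_{l-1}=\Delta_lf_l\,(d_l-c_l\nu_{l-1}/r_{l-1}).\tag{4.18}$$
Since $\sum\Delta_l|f_l|=O_p(1)$, (4.17) gives
$$-\gamma^{-1/2}s_iv_i'w=\langle d_i,X_{i-1}\rangle+o_p(1),\tag{4.19}$$
uniformly in $i>j_*$. If $f_l=0$ for $l\le j_*$, the same holds for $i\le j_*$, with $X_{j_*}$ in place of $X_{i-1}$.

Suppose that $f_l$ is the average of a function $f$ over $(t_{l-1},t_l]$, and that $\int f^2=O_p(1)$. By Lemma 4.3 and the Cauchy-Schwarz inequality, solutions of (4.18) and (4.7) with the same terminal value differ uniformly by $o_p(1)$.

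*Step 4: the upper bound.* Take $f$ and $X$ from Lemma 4.4(i), on $[t_*,t_q]$. Let the $f_l$ be the averages of $f$, put $f_l=0$ for $l\le j_*$, and put $X_q=PX(t_q)$. This choice may depend on $z$, since it serves only to bound a minimum.

The projection changes $X(t_q)$ by $o_p(1)$. Indeed, up to $o_p(1)$, $X(t_q)$ is a combination of $\mu_q$ and the $v_i$, $i>j_*$, whose coefficients have bounded absolute sum. We have $|(I-P)\mu_q|\prec1/q$, and (4.17) gives
$$|(I-P)v_i|^2=\sum_{l\ge i}(v_i'g_l)^2\prec q^2/n.$$

The indices $i\le j_*$ contribute at most $t_*+o_p(1)$ to (4.16), and $\sum\Delta_lf_l^2\le\int f^2$. Therefore $\mathcal I\le\mathcal C+t_*+o_p(1)$. Lemma 4.4(i) and $t_*\to\delta^2T$ give the upper bound.

*Step 5: the Lanczos scheme.* Take the minimizing $(w,\phi)$ in (4.16), with $\varepsilon=1$. This $\phi$ is $O_p(1)$ because $H(0,1)$ is bounded below. Drop the nonnegative terms with $i\le j_*$, and let $f$ be the step function with values $f_l$. By Step 3, what remains is $\mathcal C+o_p(1)$ for a straight curve. Lemma 4.4(ii) gives $\mathcal I\ge\mathcal E(T)/4-O(\delta^2)-o_p(1)$. For the Lanczos scheme $\delta$ is arbitrary, so the limit follows. ∎

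### 4.5. Proofs of Theorems 3.2 and 3.3

We keep the setting of Section 4.4. Let $\mathbb P_h$ be the law of $\mathcal F$ when $b=\exp(h/\sqrt M)$.

*Expansion of the likelihood.* Since $\Lambda$ is a log density in $(\mathcal F,\log\tau)$, we have $E\exp\{\Lambda^*(x)-\Lambda^*(0)\}=1$ for every fixed $x\in\mathbb R^2$. Apply Markov's inequality at $\pm M^{-1/2}$ times each coordinate vector. With Lemma 4.5, this shows that $\nabla\Lambda^*(0)=O_p(\sqrt M)$.

The likelihood of $\mathcal F$ is proportional to $\int\exp\Lambda^*(h/\sqrt M,\phi)\,d\phi$. On $|\phi|\le1/\log n$, the Hessian is $-M\{H+o_p(1)\}$ and $H(0,1)$ is bounded below. Laplace's method therefore applies to this part of the integral.

The rest is negligible. By Lemma 4.2(a), with probability tending to one it involves only values of the second argument of $\Lambda$ at logarithmic distance more than $1/(2\log n)$ from $\tilde\tau$. The contribution of these values to $d\mathbb P_h/d\mathbb P_0$ has $\mathbb P_0$-expectation equal to the probability, under $h$, that $\tau_q$ is among them. This tends to zero, again by Lemma 4.2(a).

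We conclude that, for each $h$,
$$\log\frac{d\mathbb P_h}{d\mathbb P_0}=h\mathcal S-\tfrac12h^2\mathcal I+o_p(1),\tag{4.20}$$
where, with $H_{ik}$ the entries of the matrix of $H$,
$$\mathcal S=M^{-1/2}\Big(\partial_\varepsilon\Lambda^*-\frac{H_{12}}{H_{22}}\partial_\phi\Lambda^*\Big)(0)=O_p(1).$$
The same argument applies with $\mathbb P_h$ as the true law, so the two sequences are mutually contiguous. By Le Cam's first lemma (van der Vaart (1998, Lemma 6.4)), every weak limit $(\mathcal S_\infty,\mathcal I_\infty)$ satisfies
$$E\exp(h\mathcal S_\infty-\tfrac12h^2\mathcal I_\infty)=1\qquad\text{for all }h.\tag{4.21}$$
Letting $|h|\to\infty$ shows that $\mathcal I_\infty\ge0$.

*Proof of Theorem 3.2.* Given any method, first perform $\lfloor\delta q\rfloor$ Lanczos steps and then run the method. Its output is a function of the enlarged record. By Lemma 4.5, this record satisfies (4.20) and (4.21) with
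$$\mathcal I_\infty\le\iota_\delta:=\mathcal E((1+\delta)^2T)/4+O(\delta^2).$$

Give $h$ the prior $\Pi=N(0,v)$, and use the loss $1\{|\hat h-h|>x\}$. Pass to a subsequence along which the Bayes risk tends to its lower limit and $(\mathcal S,\mathcal I)$ converges in law. By (4.20) and Fatou's lemma, that limit is at least
$$E\inf_{a\in\mathbb R}\int1\{|a-h|>x\}\exp(h\mathcal S_\infty-\tfrac12h^2\mathcal I_\infty)\,\Pi(dh).$$
The measure in this integral is a multiple of a normal law with precision at most $\iota_\delta+1/v$. Its expected total mass is one, by (4.21). The display is thus at least
$$P\big\{|N(0,(\iota_\delta+1/v)^{-1})|>x\big\}.$$

The maximal risk over $|h|\le C$ is at least the Bayes risk minus $\Pi(|h|>C)$. Let $C\to\infty$, then $v\to\infty$, then $\delta\to0$. The limiting variance for $h$ is $4/\mathcal E(T)$. In the original units, $n^{1/4}(b-b_0)=h\sigma_0/2+o(1)$, which gives the theorem. ∎

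*Proof of Theorem 3.3.* Here $\mathcal I\to\mathcal E(T)/4$, so (4.21) gives $\mathcal S\to_{\mathcal D}N(0,\mathcal E(T)/4)$.

By Lemmas 4.2 and 4.3,
$$\gamma\tilde\tau/M=\tanh(q^2/M)+O_\prec(q^{-1/4}).$$
The function $x\mapsto x\tanh(T/x)$ has a positive derivative, so $\log\tilde b\prec q^{-1/4}$. In the coordinates $(\varepsilon,\phi)$, the search region therefore lies between two disks about the origin with radii of order $1/\log n$, with probability tending to one.

On this region the Hessian is $-M\{H+o_p(1)\}$. The eigenvalues of $H$ are bounded away from zero in probability, because $H=O_p(1)$ and both $H(0,1)$ and $\mathcal I$ are bounded below. The maximizer is thus unique and of order $M^{-1/2}$. Taylor's formula gives
$$\sqrt M\log\hat b_{\rm L}=\mathcal S/\mathcal I+o_p(1)\to_{\mathcal D}N(0,4/\mathcal E(T)).$$
Returning to the original units completes the proof. ∎

## 5. Discussion

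The factor $1/\mathcal E(T)$ plays the role for products that Girard's factor $1+1/n_{\rm R}$ plays for randomized traces. The loss from a single random vector equals the unavoidable loss at $q^2\approx0.54\,M$. The loss from ten equals that at $q^2\approx1.4\,M$. Theorem 3.2 also shows that, in this model, no block method, randomized trace or preconditioner built from products improves on one Lanczos sequence, even in the constant.

The randomness of $K$ matters for the interpretation. The lower bounds transfer to worst cases, as in Remark 3.2, but attainment is proved only under (1.3). We do not claim it for a prescribed deterministic spectrum, including that of the Ornstein-Uhlenbeck matrix. The lower bounds also do not restrict methods that use the entries or structure of $K$, such as the Kalman filter.

We assumed that $\gamma$ is known. This supplies the information about $\operatorname{tr}A(b)$ that random vectors would otherwise provide, and it explains why the optimal method uses none. If $\gamma$ is unknown, some products might be better spent on random vectors. Formula (4.3) extends to that case, but we have not determined the best allocation. Spectra decaying at rates other than $k^{-2}$ would need a substitute for the inverse Wishart conjugacy.

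## References

Axelsson O. and Lindskog G. (1986). On the rate of convergence of the preconditioned conjugate gradient method. *Numer. Math.* **48**, 499-523.

Beckermann B. and Kuijlaars A.B.J. (2001). Superlinear convergence of conjugate gradients. *SIAM J. Numer. Anal.* **39**, 300-329.

Braverman M., Hazan E., Simchowitz M. and Woodworth B. (2020). The gradient complexity of linear regression. *Conference on Learning Theory*. arXiv:1911.02212.

Celentano M., Montanari A. and Wu Y. (2020). The estimation error of general first order methods. *Conference on Learning Theory*.

Chen H.S., Simpson D.G. and Ying Z. (2000). Infill asymptotics for a stochastic process model with measurement error. *Statistica Sinica* **10**, 141-156.

Chewi S., de Dios Pont J., Li J., Lu C. and Narayanan S. (2023). Query lower bounds for log-concave sampling. arXiv:2304.02599.

Dawid A.P. (1981). Some matrix-variate distribution theory: notational considerations and a Bayesian application. *Biometrika* **68**, 265-274.

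Dereziński M., Epperly E.N. and Meyer R.A. (2026). The matrix-vector complexity of $Ax=b$. arXiv:2602.04842.

Gardner J., Pleiss G., Weinberger K.Q., Bindel D. and Wilson A.G. (2018). GPyTorch: blackbox matrix-matrix Gaussian process inference with GPU acceleration. *Advances in Neural Information Processing Systems* **31**.

Gibbs M.N. and MacKay D.J.C. (1997). Efficient implementation of Gaussian processes. Technical report, Cambridge University.

Girard D.A. (n.d.). A comparison of likelihood methods and their fast randomized versions for stochastic process models with measurement error. Manuscript, CNRS and Université Joseph Fourier.

Hennig P. (2015). Probabilistic interpretation of linear solvers. *SIAM J. Optim.* **25**, 234-260.

Potapczynski A., Wu L., Biderman D., Pleiss G. and Cunningham J.P. (2021). Bias-free scalable Gaussian processes via randomized truncations. arXiv:2102.06695.

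Stankewitz B. and Szabó B. (2024). Contraction rates for conjugate gradient and Lanczos approximate posteriors in Gaussian process regression. Preprint.

Stein M.L., Chen J. and Anitescu M. (2013). Stochastic approximation of score functions for Gaussian processes. *Ann. Appl. Statist.* **7**, 1162-1191.

van der Vaart A.W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Wenger J., Pleiss G., Hennig P., Cunningham J.P. and Gardner J.R. (2022). Preconditioning for scalable Gaussian process hyperparameter optimization. *International Conference on Machine Learning*. arXiv:2107.00243.
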